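# A polynomial Fejér monotone projection algorithm for the convex intersection and inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection method never moves away from any solution of the feasibility problem it solves. The known iteration bounds for such methods grow like a power of the inverse accuracy or of a condition number, and the known polynomial variants rescale the space and lose this monotonicity. We show that the loss is unnecessary. First, we give a method in which every step is a Euclidean projection onto a halfspace containing the solution set, and which reaches accuracy $\epsilon$ on any consistent convex inequality or set intersection problem in $\mathbb R^n$ in $O(n^{5/2}\log^3(1/\epsilon))$ iterations. No smoothness, interior point or error bound is assumed. Second, under an error bound, the iteration count is polylogarithmic in the condition number and the convergence is R-superlinear. Lastly, we obtain certificates of infeasibility within a polynomial number of iterations.

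## 1. Introduction

Two feasibility problems are studied here. Given closed convex sets $K_1,\dots,K_r\subset\mathbb R^n$, the *Set Intersection Problem* is

$$\text{(SIP):}\quad\text{Find a point of }K:=K_1\cap\dots\cap K_r.$$

Given a convex function $f:\mathbb R^n\to\mathbb R$, the *Convex Inequality Problem* is

$$\text{(CIP):}\quad\text{Find a point of }K:=\{x: f(x)\le0\}.$$

An *oracle call* at $x_j$ returns $f(x_j)$ and some $y_j\in\partial f(x_j)$. The SIP is the CIP for $f=\max_l d(\cdot,K_l)$. An oracle call then consists of one projection onto each set, and $\|y_j\|\le1$. We therefore state our results for the CIP. The information collected at $x_0,\dots,x_i$ is recorded by

$$\ell_j(u):=f(x_j)+\langle y_j,u-x_j\rangle,\qquad F_i(\tau):=\{u:\ell_j(u)\le\tau\text{ for all }j\le i\}.$$

Since $\ell_j\le f$, the polyhedron $F_i(0)$ contains $K$.

**Definition 1.1.** (Projection method) A *projection method* generates iterates $x_0,x_1,\dots$, calls the oracle at these points and nowhere else, and satisfies

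$$\langle x_{i+1}-x_i,\,w-x_{i+1}\rangle\ge0\quad\text{for all }w\in F_i(0).\tag{1.1}$$

In other words, $x_{i+1}$ is the projection of $x_i$ onto a halfspace implied by the halfspaces found so far. Expanding squares gives Fejér monotonicity:

$$\|x_{i+1}-w\|^2\le\|x_i-w\|^2-\|x_{i+1}-x_i\|^2\quad\text{for all }w\in F_i(0)\supset K.\tag{1.2}$$

Fejér monotone algorithms go back to the relaxation method [Agm54, MS54] and to subgradient projections [Pol69]. See [BB96] for a survey. They have been accelerated by extrapolation [Pie84], by surrogate constraints [Kiw95], by projections onto polyhedra [Pan15, DB23, BBG25] and by circumcenters [Bel26].

Our starting point is [Pan14], where Pang allows any next iterate satisfying three conditions: (1) it lies in the stored halfspaces, (2) it is no farther from any solution, and (3) the step is a nonnegative combination of inward normals. He proves multiple-term superlinear convergence under a constraint qualification, and finite detection of infeasibility. Neither result bounds the total number of iterations. By (1.2) and the Farkas lemma, (1.1) implies conditions (2) and (3) when all halfspaces are stored.

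The standard global bound for such methods is $O(1/\epsilon^2)$ iterations for accuracy $\epsilon$. Under an error bound with constant $\kappa$, it becomes $O(\kappa^2\log(1/\epsilon))$ (see for example [DB23]). The superlinear rates in the papers above are asymptotic. Goffin [Gof82] and Telgen [Tel82] showed that the relaxation method is not polynomial even for linear inequalities.

Polynomial algorithms have since been built from relaxation and perceptron steps by repeatedly rescaling the space [Bet04, DV08, Chu15, DVZ20]. Cutting plane methods such as [TKE88] are polynomial too. Neither family keeps (1.2). This leaves a basic question: *can a projection method be polynomial, or is Fejér monotonicity itself the obstruction?*

### 1.1. Contributions of this paper

We show that a projection method can be polynomial.

**Theorem 1.2.** (A polynomial projection method) *There is a deterministic projection method, with no input other than $x_0$ and the oracle, that has the following properties. Suppose $K\neq\emptyset$. Let $R:=d(x_0,K)$ and $U:=\mathbb B(P_K(x_0),R)$, let $L$ bound the norms of the subgradients of $f$ on $U$, and let $0<\epsilon\le LR/2$.*

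*(a) An iterate with $f(x_i)\le\epsilon$ is found within*
$$O\big(n^{5/2}\log^3(LR/\epsilon)\big)$$
*iterations. The iterates reach $K$ or converge to some $\bar x\in K$.*

*(b) Suppose in addition that $d(x,K)\le\kappa f(x)$ for all $x\in U\setminus K$. Then*
$$O\big(n^{5/2}\log^2(2L\kappa)\,\log(LR/\epsilon)\big)$$
*iterations suffice. If the sequence is infinite, then $\|x_i-\bar x\|^{1/i}\to0$.*

*The implied constants are absolute. For the SIP, one can take $L=1$.*

We know of no earlier Fejér monotone method with an iteration bound polynomial in $n$ and $\log(1/\epsilon)$, or in $n$ and $\log\kappa$. Our method takes short steps and does not satisfy condition (1) of [Pan14], so the theorem makes no claim about the algorithms studied there. Each iteration requires quadratic programs (QPs) and the approximate solution of one convex program. We count oracle calls and do not analyze bit complexity.

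The main difficulty is that a projection method cannot retract a bad trial step, because the reverse step would violate (1.2). We overcome this with two tools. The first is a notion of center, which is deep enough in a polyhedron for a volume argument and can be approached by steps satisfying (1.1). The second is a recursion that recovers the function value lost in a bad step. The recursion has polynomial size because every recursive call, at any depth, is charged to a single potential.

Several ingredients are borrowed. Inscribed ellipsoids, and the intermediate ellipsoid used in Lemma 2.4, come from [TKE88, Kha90]. Our potential is a ratio in the spirit of [Kar84]. Querying a convex combination of the current point and a point of a level polyhedron is familiar from level methods [Lan15]. It is combined with Steiner centers in [LGD+26], where rejected trial points can simply be discarded. The superlinear rate in (b) comes from interleaving Pang's steps and adapting his argument. See also [CD22] for superlinear convergence under error bounds.

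### 1.2. Notation

We write $\mathbb B(x,\sigma)$ for a closed ball, $\mathbb B$ for the unit ball, $d(x,C)$ for the distance to $C$, and $P_C$ for the projection onto $C$. Pairs $(u,B)$ of a vector and a matrix carry the Euclidean norm $(\|u\|^2+\|B\|_F^2)^{1/2}$ and the associated inner product. We use Minkowski's theorem that $(\det B)^{1/n}$ is concave on the symmetric positive semidefinite matrices.

## 2. Preliminary results

Throughout this section, $C\subset\mathbb R^n$ is a closed convex set with nonempty interior, and $a\notin C$. For an ellipsoid $E=c+B\mathbb B$ with $B$ invertible, let

$$m_a(E):=\|(c-a,B)\|,\qquad v(E):=|\det B|^{1/n},\qquad J_a(E):=\frac{m_a(E)^2}{v(E)}.$$

These numbers do not depend on the matrix chosen to represent $E$. When $B$ is the symmetric positive definite choice, we call $(c-a,B)$ the *pair of $E$ relative to $a$*. Our potential is

$$\psi(C,a):=\min_{E\subset C}\ \ln J_a(E).$$

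The AM-GM inequality gives $\|B\|_F\ge\sqrt n\,v(E)$. Hence $J_a(E)\ge\sqrt n\,m_a(E)$. Also $J_a(E)\ge d(a,C)^2/v(E)$, so the minimum is attained by compactness. Shrinking $C$ can only increase $\psi(C,a)$.

**Definition 2.1.** (Fejér center) A point $c$ is a *Fejér center of $C$ from $a$* if

- (C1) $c$ is the center of an ellipsoid $E\subset C$ with $\ln J_a(E)\le\psi(C,a)+\frac1{400n}$, and
- (C2) $\langle c-a,w-a\rangle\ge\frac13\|c-a\|^2$ for all $w\in C$.

Taking $w=P_C(a)$ in (C2), we get

$$d(a,C)\le\|c-a\|\le3\,d(a,C).\tag{2.1}$$

The next lemma shows that Fejér centers exist.

**Lemma 2.2.** (Optimality condition) *Let $\hat E$ attain $\psi(C,a)$, and let $\zeta$ be its pair relative to $a$. If $B$ is symmetric positive semidefinite, $c+B\mathbb B\subset C$ and $\xi:=(c-a,B)$, then*

$$2\langle\zeta,\xi\rangle-\|\zeta\|^2\ge e^{\psi(C,a)}(\det B)^{1/n}.\tag{2.2}$$

*In particular, the center of $\hat E$ is a Fejér center.*

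*Proof.* For $t\in[0,1)$, the pair $(1-t)\zeta+t\xi$ describes an ellipsoid in $C$. By optimality and Minkowski's theorem,
$$\|(1-t)\zeta+t\xi\|^2\ge(1-t)\|\zeta\|^2+t\,e^{\psi(C,a)}(\det B)^{1/n}.$$
Equality holds at $t=0$, and comparing derivatives there gives (2.2). The choice $c=w$, $B=0$ gives (C2). ∎

**Lemma 2.3.** (Bounds on the potential)

*(a) $\psi(C,a)\ge\ln\big(2\sqrt n\,d(a,C)\big)$.*

*(b) If $\mathbb B(w,\sigma)\subset C$, then $\psi(C,a)\le\ln\big(2\sqrt n\,\|w-a\|^2/\sigma\big)$.*

*(c) If $\|a'-a\|\le\theta\,d(a,C)$ with $\theta<1$, then $\psi(C,a')\ge\psi(C,a)+2\ln(1-\theta)$.*

*Proof.* For (a), use $m_a(E)^2\ge2\|c-a\|\|B\|_F$. For (b), take $E=\mathbb B(w,\sigma/\sqrt n)$ and note that $\sigma\le\|w-a\|$. For (c), every $E\subset C$ satisfies $m_{a'}(E)\ge m_a(E)-\|a'-a\|\ge(1-\theta)m_a(E)$. ∎

**Lemma 2.4.** (Nearly optimal ellipsoids overlap) *Suppose $E_1,E_2\subset C$ satisfy $\ln J_a(E_k)\le\psi(C,a)+\frac1{60n}$ for $k=1,2$. Then $E_1$ contains the center of $E_2$.*

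*Proof.* By the polar decomposition, we can write $E_1=c_1+B\mathbb B$ and $E_2=c_2+BS\mathbb B$, where $S$ is symmetric positive definite with eigenvalues $s_1,\dots,s_n$. Let $m_k:=m_a(E_k)$, $v_k:=v(E_k)$, $\psi:=\psi(C,a)$, and
$$\bar c:=\frac{c_1+c_2}2,\qquad h:=\frac{c_2-c_1}2,\qquad\omega:=\frac{2m_1m_2}{m_1^2+m_2^2}.$$
Assume that $c_2\notin E_1$, which means that $\|B^{-1}h\|>\frac12$.

**Step 1: A lower bound on $\omega$.** The ellipsoid $E_3:=\bar c+\frac12B(I+S)\mathbb B$ lies in $C$. It satisfies $m_a(E_3)\le\frac12(m_1+m_2)$ and $v(E_3)\ge\frac12(v_1+v_2)$. Since $v_k\ge m_k^2e^{-\psi-1/(60n)}$,
$$e^\psi\le J_a(E_3)\le\frac{1+\omega}2\,e^{\psi+1/(60n)}.$$
Thus $\omega\ge1-\frac1{30n}$, and so $\ln\omega\ge-\frac1{29n}$.

**Step 2: Another ellipsoid in $C$.** Let $Q:=BSB^T+hh^T$ and $E_4:=\bar c+Q^{1/2}\mathbb B$. If the halfspace $\{x:\langle u,x-\bar c\rangle\le\lambda\}$ contains $C$, then
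$$\|B^Tu\|\le\lambda+\langle u,h\rangle\quad\text{and}\quad\|SB^Tu\|\le\lambda-\langle u,h\rangle.$$
Hence $\lambda\ge0$, and the Cauchy–Schwarz inequality gives $u^TBSB^Tu\le\lambda^2-\langle u,h\rangle^2$. So $u^TQu\le\lambda^2$, and the halfspace contains $E_4$. Therefore $E_4\subset C$. Moreover,
$$m_a(E_4)^2=\|\bar c-a\|^2+\|h\|^2+\operatorname{tr}(BSB^T)\le\tfrac12(m_1^2+m_2^2).$$
The same upper bound holds for $m_a(E_3)^2$.

**Step 3: An upper bound on $\omega$.** We have
$$\frac{v(E_3)}{\sqrt{v_1v_2}}=\prod_{k=1}^n\Big(\frac{(1+s_k)^2}{4s_k}\Big)^{\frac1{2n}},\qquad\frac{v(E_4)}{\sqrt{v_1v_2}}=\big(1+\|S^{-1/2}B^{-1}h\|^2\big)^{\frac1{2n}}.$$
If some $s_k\ge2$, the first ratio is at least $(9/8)^{1/(2n)}$. Otherwise the second one is. So for one $E\in\{E_3,E_4\}$,
$$e^\psi\le J_a(E)\le\omega^{-1}\sqrt{J_a(E_1)J_a(E_2)}\,(9/8)^{-1/(2n)}.$$
This gives $n\ln\omega\le\frac1{60}-\frac12\ln\frac98<-\frac1{25}$, which contradicts Step 1. ∎

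We now show that cutting off a Fejér center raises the potential, even if the center was computed from a slightly different point.

**Proposition 2.5.** (Cutting off a center) *Suppose $\|a'-a\|\le d(a,C)/(20\sqrt n)$, and let $c'$ be a Fejér center of $C$ from $a'$. If $C'\subset C$ is closed and convex, has nonempty interior and does not contain $c'$, then*
$$\psi(C',a)\ge\psi(C,a)+\frac1{60n}.$$

*Proof.* Let $E'$ be the ellipsoid centered at $c'$ given by (C1), and let $\hat E$ attain $\psi(C,a')$. Let $\zeta'$ and $\zeta$ be their respective pairs relative to $a'$. Put $\eta:=(a'-a,0)$ and $M:=e^{\psi(C,a')}$. Both $\|\zeta\|$ and $\|\zeta'\|$ are at least $d(a',C)\ge19\sqrt n\,\|\eta\|$. Hence
$$b:=1+2\langle\zeta,\eta\rangle/\|\zeta\|^2\ge17/19.$$

If $E\subset C$ has pair $\xi$ relative to $a$, its pair relative to $a'$ is $\xi-\eta$. By (2.2) at $a'$,
$$Mv(E)\le2\langle\zeta,\xi\rangle-b\|\zeta\|^2\le\|\xi\|^2/b.$$
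Therefore $e^{\psi(C,a)}\ge Mb$.

Next, (2.2) and (C1) give $\|\zeta-\zeta'\|^2\le\|\zeta'\|^2-Mv(E')\le\|\zeta'\|^2/(400n)$. It follows that
$$\Big\|\frac{\zeta'}{\|\zeta'\|^2}-\frac{\zeta}{\|\zeta\|^2}\Big\|=\frac{\|\zeta-\zeta'\|}{\|\zeta\|\|\zeta'\|}\le\frac1{20\sqrt n\,\|\zeta\|},$$
and so
$$\frac{J_a(E')}{J_{a'}(E')}=\frac{\|\zeta'+\eta\|^2}{\|\zeta'\|^2}\le b+\frac1{190n}+\frac1{361n}\le b\Big(1+\frac1{100n}\Big).$$
Combining these estimates,
$$\ln J_a(E')\le\ln(Mb)+\frac1{400n}+\frac1{100n}\le\psi(C,a)+\frac1{60n}.$$
An ellipsoid attaining $\psi(C',a)$ lies in $C$ and does not contain the center of $E'$. The conclusion follows from Lemma 2.4. ∎

## 3. A polynomial projection algorithm for the CIP

In the algorithm below, $x$ denotes the current iterate, and $F(\tau)$ denotes the polyhedron built from all linearizations obtained so far in the run. To *move to* a point is to make it the next iterate and call the oracle there. The run stops at once if $F(0)$ becomes empty.

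**Algorithm 3.1.** (Recursive projection algorithm) The inputs are $x_0\in\mathbb R^n$, $\epsilon>0$ and $T\ge2$. Set
$$\mu:=\frac1{2000\,nT},\qquad\alpha:=\frac{\mu}{1200\sqrt n},\qquad\tau_0:=\frac\epsilon2.$$
Call the oracle at $x_0$, and run $\mathrm{Descend}(\tau_0,\tau_0)$, where $\mathrm{Descend}(\tau,\delta)$ is the following procedure.

**Step 0:** If $f(x)\le\tau+\delta$, return. Otherwise set $z:=x$.

**Step 1:** (Trial) Let $c$ be a Fejér center of $F(\tau)$ from $z$, and move to
$$x^+:=z+\alpha(c-z).$$
If $f(x^+)-\tau\le(1-\alpha)(f(z)-\tau)$, go to Step 0.

**Step 2:** (Repair) Set
$$D:=d(z,F(\tau_0)),\qquad\beta:=\frac{40\sqrt n\,\|x^+-z\|}{D},\qquad a:=z+\frac{x^+-z}\beta.$$
Let $c'$ be a Fejér center of $F(\tau_0)$ from $a$, and move to
$$x^{++}:=z+\beta(c'-z).$$
If $f(x^{++})\le f(z)$, go to Step 0.

**Step 3:** (Recursion) Run $\mathrm{Descend}(f(z)+\mu\delta,\ \mu\delta)$, and then go to Step 0.

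A *pass* runs from Step 1 to the next visit to Step 0 of the same call of Descend, and includes all nested calls. It is *serious* if it ends in Step 1, and *null* otherwise. A repair *fails* if it is followed by Step 3. When the outermost call returns, we have $f(x)\le\epsilon$.

**Remark 3.2.** (Role of the repair) Without Step 2, every null pass would start a new call, and the number of calls could multiply at each level of the recursion. Step 2 uses the outermost level $\tau_0$ at every depth. A new call is therefore started only when a center of the one polyhedron $F(\tau_0)$ has been cut off, and we shall see that this is rare.

**Lemma 3.3.** (Every step is a projection) *Algorithm 3.1 is well defined and is a projection method. The move in Step 1 satisfies (1.1) for all $w\in F(\tau)$. If $d_z$ is the value of $d(z,F(\tau))$ at the start of a pass, then*

$$\|x^+-z\|\le3\alpha d_z\quad\text{and}\quad\|x^{++}-z\|\le\mu d_z/3.\tag{3.1}$$

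*Proof.* Every call has $\tau\ge\tau_0>0$. Since $F(0)\ne\emptyset$, the sets $F(\tau)$ and $F(\tau_0)$ have nonempty interior. The linearization at $z$ takes the value $f(z)>\tau$ there, so $0<d_z\le D$.

The first bound in (3.1) follows from (2.1). For $w\in F(\tau)\supset F(0)$, condition (C2) gives
$$\langle c-z,w-x^+\rangle\ge(\tfrac13-\alpha)\|c-z\|^2\ge0.$$

In Step 2, we have $0<\beta\le120\sqrt n\,\alpha=\mu/10$ and $\|a-z\|=D/(40\sqrt n)$. Thus $a\notin F(\tau_0)$, and (2.1) gives
$$\tfrac{39}{40}D\le\|c'-a\|\le\tfrac{123}{40}D.$$
Since $x^+=z+\beta(a-z)$, the step taken is
$$x^{++}-x^+=\beta(c'-a).$$
Also $\|a-x^+\|\le D/40\le\|c'-a\|/39$. For $w\in F(\tau_0)\supset F(0)$, condition (C2) now gives
$$\langle c'-a,w-x^{++}\rangle\ge\big(\tfrac13-\tfrac1{39}-\beta\big)\|c'-a\|^2\ge0.$$
Finally, $\|x^{++}-z\|=\beta\|c'-z\|\le3.1\,\beta D\le372\sqrt n\,\alpha d_z\le\mu d_z/3$. ∎

**Lemma 3.4.** (Bad steps cut off centers) *In a null pass, the linearization at $x^+$ removes $c$ from $F(\tau)$. If the repair fails, the linearization at $x^{++}$ removes $c'$ from $F(\tau_0)$.*

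*Proof.* Let $\ell$ be the linearization at $x^+$. Since $\ell(x^+)=f(x^+)$ and $\ell(z)\le f(z)$,
$$\alpha(\ell(c)-\tau)\ge f(x^+)-\tau-(1-\alpha)(f(z)-\tau)>0.$$
Similarly, the linearization $\ell'$ at $x^{++}$ satisfies $\beta\ell'(c')\ge f(x^{++})-(1-\beta)f(z)>\beta f(z)>\beta\tau_0$. ∎

We now prove the central estimate. Let $N(T):=\lceil3\cdot10^9\,n^{5/2}T^3\rceil$. No attempt has been made to optimize the constant.

**Theorem 3.5.** (Iteration bound) *Suppose Algorithm 3.1 has generated $x_0,\dots,x_i$, with $\|y_j\|\le L$ for all $j\le i$. Suppose $F_i(0)$ contains a point $w_0$ with $\|x_0-w_0\|\le R$, and $T\ge\ln(2LR/\epsilon)$. Then $i<N(T)$.*

*Proof.* We consider the run only up to the oracle call at $x_i$. The calls of Descend started by then form a finite tree, and the last pass of a call may be unfinished.

**Part 1: Witnesses.** The *witness* $w$ of the outermost call is $w_0$. The witness of any other call is the point $z$ of the pass that started it. In both cases, the parameters $(\tau,\delta)$ of the call satisfy $\ell_j(w)\le\tau-\delta$ for all $j\le i$. Hence

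$$\mathbb B(w,\delta/L)\subset F_j(\tau)\quad\text{for all }j\le i.\tag{3.2}$$

Let $\rho$ be the distance from $w$ to the iterate at which the call starts. We say the call is *regular* if $L\rho/\delta\le e^T$. The outermost call is regular by assumption.

For a given call, number the passes $0,1,2,\dots$. Let $z_p$, $d_p$ and $\psi_p$ be the values of $z$, $d(z,F(\tau))$ and $\psi(F(\tau),z)$ at the start of pass $p$. Let $s_p$ and $q_p$ be the numbers of serious and null passes before pass $p$.

**Part 2: Analysis of one call.**

*Claim. For every pass $p$ of a regular call:*

*(i) $\|z_p-w\|\le2\rho$, $\ \alpha s_p\le T+2\mu q_p$ and $q_p\le1000\,nT$.*

*(ii) All calls nested in pass $p$ are regular, and all iterates generated during pass $p$ lie within $\mu d_p$ of $z_p$.*

By (3.2), $d_p\le\|z_p-w\|$. So the Claim implies that all iterates of a regular call lie within $3\rho$ of its witness.

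We use induction on the height of the call in the tree, and within a call, induction on $p$. Assume that (i) and (ii) hold for the passes before $p$.

*Distance to the witness.* A serious pass does not increase the distance to $w$, by Lemma 3.3 and (3.2). By (ii), a null pass multiplies this distance by at most $1+\mu$. Since $q_p\le1000\,nT+1$,
$$\|z_p-w\|\le e^{1/2+\mu}\rho\le2\rho.$$

*Function values.* Let $g_k:=f(z_k)-\tau$. Then $g_k>\delta$ for all $k\le p$. The linearization at $z_0$ is at most $\tau$ at $w$, so $g_0\le L\rho$. A serious pass gives $g_{k+1}\le(1-\alpha)g_k$. A null pass ends at a point with value at most $f(z_k)+2\mu\delta$, so it gives $g_{k+1}\le(1+2\mu)g_k$. Therefore $\delta<L\rho\,e^{-\alpha s_p+2\mu q_p}$, and regularity yields

$$\alpha s_p\le T+2\mu q_p.\tag{3.3}$$

*The potential.* We have $d_0\ge g_0/L>\delta/L$. By Lemma 2.3(a), (b) and (3.2), at every moment of pass $p$,

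$$\psi(F(\tau),z_p)-\psi_0\le2\ln(2L\rho/\delta)\le3T.\tag{3.4}$$

For a serious pass $k<p$, Lemma 2.3(c) and (3.1) give $\psi_{k+1}\ge\psi_k-7\alpha$. In a null pass $k<p$, the linearization at $x^+$ raises $\psi(F(\tau),z_k)$ by at least $\frac1{60n}$, by Lemma 3.4 and Proposition 2.5. Replacing $z_k$ by $z_{k+1}$ then lowers the potential by at most $3\mu$, by (ii) and Lemma 2.3(c). Summing over $k<p$ and using (3.3), we get

$$\psi_p-\psi_0\ \ge\ q_p\Big(\frac1{60n}-17\mu\Big)-7T\ \ge\ \frac{q_p}{100n}-7T.\tag{3.5}$$

Together with (3.4), this gives $q_p\le1000\,nT$, and (i) is proved.

*The nested call.* By (3.1), the points $x^+$ and $x^{++}$ of pass $p$ lie within $\mu d_p/3$ of $z_p$. A call started in Step 3 has witness $z_p$, tolerance $\delta'=\mu\delta$, and starting distance
$$\rho'\le\mu d_p/3\le\mu\rho.$$
Thus $L\rho'/\delta'\le L\rho/\delta$, and this call is regular. By the induction on height, the calls nested in it are regular, and its iterates lie within $3\rho'\le\mu d_p$ of $z_p$. This proves (ii) and the Claim.

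**Part 3: Counting the calls.** By the Claim, every call is regular. Now let $z_k$ and $d_k$ refer to the outermost call, whose level is $\tau_0$.

Consider a failed repair, at any depth, that takes place during pass $k$ of the outermost call. Let $z$, $D$, $a$ and $c'$ be its data. Let $C$ be the polyhedron $F(\tau_0)$ from which $c'$ was computed, and put $\Delta:=d(z_k,C)\ge d_k$. By (ii), $\|z-z_k\|\le\mu\Delta$, so $D\le(1+\mu)\Delta$. Hence
$$\|a-z_k\|\le\Big(\mu+\frac{1+\mu}{40\sqrt n}\Big)\Delta\le\frac{\Delta}{20\sqrt n}.$$
By Lemma 3.4 and Proposition 2.5, this repair raises $\psi(F(\tau_0),z_k)$ by at least $\frac1{60n}$.

These gains come from linearizations at repair points, so they were not counted in (3.5). Let $t$ be the total number of failed repairs, and let $p$ be the last pass of the outermost call. Adding the gains to (3.5), and applying (3.4) at the final moment, we get
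$$\frac t{60n}+\frac{q_p}{100n}-7T\le3T.$$
So $t\le600\,nT$, and there are at most $1+t\le601\,nT$ calls.

**Part 4: Counting the iterations.** A call whose last pass is $p$ makes at most $s_p+2q_p+2$ moves outside its nested calls. By (i),
$$s_p\le(T+1)/\alpha\le3.6\cdot10^6\,n^{3/2}T^2,$$
so it makes at most $4\cdot10^6\,n^{3/2}T^2$ such moves. Multiplying by $601\,nT$ gives $i<N(T)$. ∎

## 4. Convergence rates without parameters

Lemma 3.3 holds for every $T\ge2$. A run with too small a value of $T$ can therefore be abandoned without having moved away from any solution. Below, each new run starts at the current iterate and builds its polyhedra afresh. Its steps still satisfy (1.1), since omitting linearizations only enlarges the polyhedra. We stop if an iterate lies in $K$.

**Algorithm 4.1.** (Doubling)

**Step 0:** Set $T:=2$.

**Step 1:** From the current iterate $x$, run Algorithm 3.1 with parameter $T$ and accuracy $e^{-T/2}f(x)$, for at most $N(T)$ iterations.

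**Step 2:** If that run has not finished, double $T$. Go to Step 1.

The method of Theorem 1.2 is the following.

**Algorithm 4.2.** (Alternation with full projections) For $m=0,1,2,\dots$, perform $2^m$ iterations of Algorithm 4.1, started anew at the current iterate. Then perform $2^m$ *full projections* $x_{i+1}:=P_{F_i(0)}(x_i)$.

*Proof of Theorem 1.2.* Algorithm 4.2 is a projection method. By (1.2), every iterate lies in $U$ and satisfies $d(x_i,K)\le R$. Hence $f(x_i)\le L\,d(x_i,K)\le LR$.

**Step 1: The iteration bounds.** Let $\Lambda:=\ln(LR/\epsilon)$ and $\chi:=\min\{LR/\epsilon,\,L\kappa\}\ge1$, where $\kappa:=\infty$ in case (a). Start Algorithm 4.1 at any iterate, and consider the runs that begin before a value $f\le\epsilon$ has been found.

The starting point $x$ of such a run satisfies $L\,d(x,K)/f(x)\le\chi$. By Theorem 3.5 with $w_0=P_K(x)$, the run finishes whenever $T\ge T/2+\ln(2\chi)$. Thus these runs all have
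$$T\le\bar T:=4\ln(2\chi)\le8\Lambda.$$

The runs with a given $T$ are consecutive, and each of them except possibly the last reduces $f$ by the factor $e^{-T/2}$. So there are at most $1+2\Lambda/T$ of them. Summing over the powers of two up to $\bar T$, the number of iterations is at most
$$\sum_TN(T)\Big(1+\frac{2\Lambda}T\Big)=O\big(n^{5/2}\,\bar T^2\Lambda\big).$$
Algorithm 4.2 finds a value $f\le\epsilon$ as soon as $2^m$ exceeds this bound, which costs only a constant factor. This proves the iteration bounds in (a) and (b).

**Step 2: Convergence.** Suppose the sequence is infinite. It is bounded and $\inf_if(x_i)=0$, so it has a cluster point $\bar x$ with $f(\bar x)=0$. By (1.2), the whole sequence converges to $\bar x$. Applying (1.2) with $w=P_K(x_i)$ also gives $\|x_i-\bar x\|\le2\,d(x_i,K)$.

**Step 3: Superlinear convergence.** We adapt the pigeonhole argument of [Pan14, Pan15]. Assume the error bound in (b), and cover $L\mathbb B$ by $\bar p$ sets of diameter at most $1/(4\kappa)$.

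Suppose $x_{i+1},\dots,x_{i+\bar p}$ are all obtained by full projections. Then there are indices $i\le j<k\le i+\bar p$ with $\|y_j-y_k\|\le1/(4\kappa)$. Since $\ell_j(x_k)\le0$,
$$\frac{\|x_k-\bar x\|}{2\kappa}\le f(x_k)\le\langle y_k,x_k-\bar x\rangle\le\frac{\|x_k-\bar x\|}{4\kappa}-\ell_j(\bar x).$$
Convex functions on $\mathbb R^n$ are semismooth [Mif77], which gives
$$-\ell_j(\bar x)=f(\bar x)-f(x_j)-\langle y_j,\bar x-x_j\rangle=o(\|x_j-\bar x\|).$$
By Fejér monotonicity, $\|x_{i+\bar p}-\bar x\|=o(\|x_i-\bar x\|)$ along such indices $i$.

The number of disjoint groups of $\bar p$ consecutive full projections grows linearly with the iteration count, and no other step increases the distance to $\bar x$. Hence $\|x_i-\bar x\|^{1/i}\to0$. ∎

Cutting plane methods are polynomial even when they receive arbitrary separating halfspaces. The next example shows that this is false for projection methods, so our use of function values is essential.

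**Example 4.3.** (Separation alone is not enough) Let $K=[R,\infty)\subset\mathbb R$ and $x_0=0$. Suppose that at each $x$ with $d(x,K)>\epsilon$, an oracle returns only the halfspace $[x+\epsilon,\infty)$. If (1.1) holds with respect to the intersection of the returned halfspaces, then $x_i\le x_{i+1}\le x_i+\epsilon$. At least $R/\epsilon-1$ iterations are needed to come within $\epsilon$ of $K$.

## 5. Infeasibility

It is shown in [Pan14, Section 5] that an infeasible SIP is detected after finitely many iterations when the sets have no common recession direction. Theorem 3.5 does not assume that $K\neq\emptyset$, and it gives a polynomial bound for certifying that a prescribed ball contains no solution.

**Corollary 5.1.** (Certifying infeasibility in polynomially many iterations) *Let $R>0$, and let $L$ bound the norms of the subgradients of $f$ on $\mathbb B(x_0,2R)$. Suppose that $f\ge\gamma$ on this ball for some unknown $\gamma>0$. Run Algorithm 3.1 successively for $T=2,4,8,\dots$ with accuracy $2LRe^{-T}$, each time from the last iterate. Then*
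$$F_i(0)\cap\mathbb B(x_0,R)=\emptyset\quad\text{for some}\quad i=O\big(n^{5/2}\log^3(2+LR/\gamma)\big).$$

*Proof.* Suppose $F_i(0)$ contains a point $w_0\in\mathbb B(x_0,R)$. By (1.2), the iterates $x_0,\dots,x_i$ lie in $\mathbb B(w_0,R)\subset\mathbb B(x_0,2R)$. By Theorem 3.5, each run so far has made fewer than $N(T)$ moves. A run with $T>\ln(2LR/\gamma)$ cannot have finished, since it would end at a point with $f<\gamma$. Summing $N(T)$ up to the first such $T$ bounds $i$. ∎

By the minimax theorem, the conclusion provides a convex combination of the $\ell_j$ that is positive on $\mathbb B(x_0,R)$. For an SIP in which one of the sets is known to lie in $\mathbb B(x_0,R)$, this certifies that $K=\emptyset$. In that setting, a suitable $\gamma>0$ exists by compactness whenever $K=\emptyset$.

## 6. Implementation using inexact ellipsoids

For $C=F_i(\tau)$, the problem defining $\psi(C,a)$ is

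$$\min_{c,\ B\succ0}\ \frac{\|c-a\|^2+\|B\|_F^2}{(\det B)^{1/n}}\quad\text{s.t.}\quad\ell_j(c)+\|By_j\|\le\tau\ \text{ for all }j\le i.\tag{6.1}$$

The objective is a squared norm divided by a positive concave function. So (6.1) is a convex program with $O(n^2)$ variables and $i+1$ second order cone constraints, and solving it requires no oracle calls. A relative accuracy of order $1/n$, followed by one QP, is enough to keep (1.1) exactly.

**Proposition 6.1.** (Centers from approximate solutions) *Let $C$ and $a$ be as in Section 2, and let $t:=1/(600n)$. Suppose $E=c+B\mathbb B\subset C$ satisfies $(1-t/4)J_a(E)\le e^{\psi(C,a)}$. Then the projection $\tilde c$ of $a$ onto $(1-t)c+tC$ is a Fejér center of $C$ from $a$.*

*Proof.* Let $\sigma:=\|c-a\|$ and $\tilde\sigma:=\|\tilde c-a\|$. Since $c\in(1-t)c+tC$, we have $\tilde\sigma\le\sigma$. By convexity, $\tilde E:=\tilde c+(1-t)B\mathbb B$ lies in $C$, and
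$$J_a(\tilde E)\le\frac{J_a(E)}{1-t}\le\frac{e^{\psi(C,a)}}{1-5t/4}.$$
As $5t/4=1/(480n)$, this gives (C1).

On the other hand,
$$\tilde\sigma^2+(1-t)^2\|B\|_F^2\ge e^{\psi(C,a)}(1-t)v(E)\ge(1-5t/4)\big(\sigma^2+\|B\|_F^2\big).$$
Since $(1-t)^2\le1-5t/4$, we get $\tilde\sigma^2\ge(1-5t/4)\sigma^2$. For $t\le1/12$, we also have $(1-t)^2\le(1-5t/4)(1-t/3)^2$. Hence $(1-t)\sigma\le(1-t/3)\tilde\sigma$.

For $w\in C$, the projection inequality reads
$$\langle\tilde c-a,\,(1-t)(c-a)+t(w-a)\rangle\ge\tilde\sigma^2.$$
Therefore $t\langle\tilde c-a,w-a\rangle\ge\tilde\sigma^2-(1-t)\sigma\tilde\sigma\ge t\tilde\sigma^2/3$, which is (C2). ∎

## 7. Conclusion

Fejér monotonicity in a fixed Euclidean norm is compatible with a polynomial number of oracle calls for the SIP and the CIP, without any regularity assumption. Under an error bound, the same method depends only polylogarithmically on the condition number and converges R-superlinearly. Our constants are far too large for computation, so the result concerns what projection methods can achieve in principle. Unrestricted cutting plane methods need only $O(n\log(1/\epsilon))$ oracle calls, and we do not know whether a projection method can match that bound.
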